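\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}_2^d}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rw}{\mathbf{w}}
\newcommand{\rA}{\mathbf{A}}
\newcommand{\rxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Proper Agnostic Learning of Large-Margin Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
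We give an agnostic learner for large-margin halfspaces that outputs a single halfspace and whose excess error is optimal, up to a universal constant, jointly in the margin, the margin loss of the best halfspace, the confidence and the sample size. It avoids the two logarithmic factors that are necessary in margin-based generalization bounds. We obtain it from an optimal mistake bound for proper online learning.
\end{abstract}

\section{Introduction}
A halfspace with normal vector $w$ labels a point $x\in\R^d$ by the sign of $\langle w,x\rangle$, and its \emph{margin} on an example $(x,y)$ with $y\in\{-1,1\}$ is $y\langle w,x\rangle$. If some halfspace has a large margin on most of the data, then the number of examples needed for learning does not depend on $d$. This is the standard explanation for the success of the Perceptron~\citep{Nov62} and of Support Vector Machines~\citep{CV95} in high dimensions. We determine this number for learners that must themselves return a halfspace.

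Let $\cD$ be a distribution over $\Ball\times\{-1,1\}$, where $\Ball$ is the Euclidean unit ball. For $w\in\Ball$ and $0<\gamma\le1$, the error and the \emph{margin loss} of $w$ are
\[
\Loss_\cD(w)=\Pr_{(x,y)\sim\cD}[y\langle w,x\rangle\le0],
\qquad
\Loss^\gamma_\cD(w)=\Pr_{(x,y)\sim\cD}[y\langle w,x\rangle<\gamma].
\]
A learner receives $n$ independent examples from $\cD$. With probability $1-\delta$, it should output a classifier whose error is not much larger than the best margin loss. The learner is \emph{proper} if its output is a halfspace $\hat w$. We write $c$ for positive universal constants, which may differ between occurrences, and put
\[
\tau:=\inf_{w\in\Ball}\Loss^\gamma_\cD(w),
\qquad
\Gamma:=\gamma^{-2}+\ln(1/\delta).
\]

The two extremes of $\tau$ are well understood. For $\tau=0$, the Perceptron combined with the conversion of \citet{Lit89} has error at most $c\Gamma/n$, and so does the hard-margin Support Vector Machine~\citep{HK21}. For arbitrary $\tau$, the Rademacher bound of \citet{BM02} shows that a minimizer $\hat w$ of the empirical margin loss satisfies
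\begin{equation}
\Loss_\cD(\hat w)\le\tau+c\sqrt{\Gamma/n},\label{eq:rad}
\end{equation}
which is optimal when $\tau$ is a constant.

\paragraph{First-Order Rates.}
Between the extremes, one wants the square root in~\eqref{eq:rad} to shrink with $\tau$. Generalization bounds with this property were proved by \citet{McA03}, then by \citet{GKL20}, and in their sharpest form by \citet{LS25}. For $\gamma\ge n^{-1/2}$, the last of these implies that a minimizer of the empirical margin loss satisfies
\begin{equation}
\Loss_\cD(\hat w)\le\tau+c\left(\sqrt{\tau\cdot\frac{\gamma^{-2}\ln(e/\tau)+\ln(1/\delta)}{n}}+\frac{\gamma^{-2}\ln(e\gamma^2n)+\ln(1/\delta)}{n}\right).\label{eq:sota}
\end{equation}
Neither $\ln(e/\tau)$ nor $\ln(e\gamma^2n)$ can be removed from a generalization bound that holds for all halfspaces~\citep{GKL20}. A learner, however, only has to find one good halfspace, and the known lower bound for learners has neither factor. It is the classical bound for VC classes \citep{EHKV89,DGL96}, applied to $\gamma^{-2}$ orthogonal points. We include a proof in Appendix~\ref{sec:aux}.

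\begin{theorem}[Classical]\label{thm:lower}
There is a constant $c>0$ with the following property. Let $0<\gamma\le1/2$, $d\ge\gamma^{-2}$, $0\le\tau\le1/4$, $0<\delta\le1/20$ and $n\ge4\Gamma$. For every learner, proper or not, there is a distribution with best margin loss $\tau$ on which, with probability at least $\delta$, the error of the learner is at least
\[
\tau+c\left(\sqrt{\tau\Gamma/n}+\Gamma/n\right).
\]
\end{theorem}

For example, at $\tau=(\gamma^2n)^{-1/2}$ and constant $\delta$, the excess error in~\eqref{eq:sota} is larger than this by a factor of order $\sqrt{\ln(\gamma^2n)}$.

\paragraph{Proper and Improper Learners.}
There is reason to suspect that a proper learner has to pay such a factor. \citet{HLZ24} showed that for some VC classes, every proper learner loses a factor $\sqrt{\ln(1/\tau)}$. Their own learner avoids this loss by being improper, as do the later ones of \citet{AHV25} and \citet{MQZ26}. Halfspaces with a margin form a \emph{partial} concept class~\citep{AHHM21}, which cannot be extended to a total class whose VC dimension is bounded independently of $d$~\citep{BKT26}.

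The online setting has a similar gap. Here a proper learner chooses a distribution $Q_t$ over $\Ball$ before seeing the example $(x_t,y_t)$. We compare its expected number of mistakes with the number of margin errors of a fixed $w$:
\[
M=\sum_{t=1}^T\Pr_{v\sim Q_t}[y_t\langle v,x_t\rangle\le0],
\qquad
L^\gamma(w)=|\{t\le T:y_t\langle w,x_t\rangle<\gamma\}|.
\]
Bounds for the Perceptron on non-separable data~\citep{FS99} depend on the sizes of the margin violations, so a single margin error can cost on the order of $1/\gamma$ mistakes. \citet{BPS09} obtained $M\le L^\gamma(w)+c\sqrt{T\ln T}/\gamma$ by running an experts algorithm over many copies of a learner for separable data. Reductions of this kind (see also \citealp{AL99}) pay a logarithm for guessing the rounds in which a copy should update. For total classes of Littlestone dimension $k$, \citet{FHMM23} proved that the optimal mistake bound is $L+\Theta(\sqrt{Lk}+k)$ when the best hypothesis errs $L$ times. Their learner is improper: it chooses its prediction after seeing $x_t$. We expect their argument to extend to partial classes, and so we do not claim that the rates below are new for improper binary classification.

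\paragraph{Our Contribution.}
We show that a proper learner matches Theorem~\ref{thm:lower} in all parameters at once.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ and, for every $d$, a randomized proper learner with the following guarantee. Given $0<\delta<1$ and $n$ independent examples from any distribution $\cD$ over $\Ball\times\{-1,1\}$, it outputs $\hat w\in\Ball$ such that with probability at least $1-\delta$, for all $w\in\Ball$ and $0<\gamma\le1$,
\[
\Loss_\cD(\hat w)\le\Loss^\gamma_\cD(w)+c\left(\sqrt{\Loss^\gamma_\cD(w)\cdot\frac{\gamma^{-2}+\ln(1/\delta)}{n}}+\frac{\gamma^{-2}+\ln(1/\delta)}{n}\right).
\]
\end{theorem}

The learner is told neither $\gamma$ nor $\tau$. Together, the two theorems say that the number of examples needed to properly reach error $\tau+\eps$, for small $\eps$, is of order $(\tau+\eps)\Gamma/\eps^2$. Theorem~\ref{thm:main} is a consequence of the following mistake bound.

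\begin{theorem}\label{thm:online}
There is a constant $c>0$ and, for every $d$, a proper online learner such that on every finite sequence of examples, for all $w\in\Ball$ and $0<\gamma\le1$,
\[
M\le L^\gamma(w)+c\left(\sqrt{L^\gamma(w)\cdot\gamma^{-2}}+\gamma^{-2}\right).
\]
\end{theorem}

This recovers the Perceptron bound up to a constant when $L^\gamma(w)=0$. It is optimal by the lower bound of \citet{FHMM23}, applied to all labelings of $\lfloor\gamma^{-2}\rfloor$ orthogonal points. Both upper bounds also hold for multiclass linear classifiers, with no dependence on the number of classes. They hold for voting classifiers over $N$ base hypotheses as well, with $\gamma^{-2}\ln(eN)$ in place of $\gamma^{-2}$ (Theorem~\ref{thm:general}).

Our results concern samples and mistakes, and not running time. The learners are obtained by solving finite zero-sum games and are not efficient. Under the Exponential Time Hypothesis, no proper learner for this problem runs in time polynomial in $d$ and $1/\gamma$~\citep{DKM19}.

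Section~\ref{sec:overview} explains the ideas, and the proof begins in Section~\ref{sec:mainproof}.

\section{Proof Overview}\label{sec:overview}
This section is informal and is not used in the proofs. We first describe what existing techniques give and where they lose a logarithm.

\subsection{Previous Techniques}
\paragraph{Random Discretization.}
Since \citet{SFBL98}, many margin bounds have been proved by replacing $w$ with a random object that has a short description. One way to do this for halfspaces is to pick a uniform coordinate $i$ and round $w_i$ to a random sign with mean $w_i$. Call the resulting pair a \emph{draw} from $w$. A block of about $d/\gamma^2$ independent draws carries $O(\gamma^{-2})$ nats of information about $w$. From $j$ blocks, one can estimate the margin of any fixed example to within $\gamma/2$, except with probability $e^{-\Omega(j)}$.

\paragraph{Framework.}
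By the minimax theorem, an online learner may assume that the examples and the best halfspace $\rw$ come from a known joint distribution~\citep{AABR09,BDKP15}. Following \citet{RVR16}, one then charges the regret of each round to the information that its example reveals about $\rw$. \citet{BS20} developed first-order versions of this argument, and \citet{DVR18} replaced $\rw$ by a compressed version of it. For us, the compressed version consists of $j$ blocks of draws. All rounds together reveal $O(j\gamma^{-2})$ nats about these blocks. Hence a typical example is nearly independent of them, and the learner loses little by simulating draws of its own.

\paragraph{Barriers.}
Over $n$ rounds, this leads to an average regret of roughly
\[
\sqrt{\frac{\tau j}{\gamma^2n}}+\frac{j}{\gamma^2n}+e^{-\Omega(j)},
\]
and the last term forces $j$ to be logarithmic. For generalization bounds, \citet{LS25} cancel most of the rounding error between the sample and the distribution, which brings $j$ down to $\ln(e/\tau)$. We need the cost of $O(1)$ blocks. But a constant number of blocks cannot locate the errors of $\rw$. They may be $\gamma^{-2}$ arbitrary points out of $\gamma^{-2}/\tau$, and naming these takes $\gamma^{-2}\ln(1/\tau)$ nats.

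\subsection{Our Key Ideas}
We do not try to reconstruct $\rw$. Our candidate halfspaces are the conditional means of $\rw$ given the first $k$ draws, for $k=0,1,2,\dots$, a process in the spirit of stochastic localization~\citep{Eld13}. Averaging tends to remove the errors of $\rw$ that the draws have not yet located. It can also create new errors, since the loss is not convex. The task is to show that for some $k$, the errors removed pay for the errors created.

One potential does this accounting. Fix a round, and let $H_k^2$ be the probability that $\rw$ has margin at least $\gamma$ on the example, given the example and the first $k$ draws. Then $H_k^2$ is a martingale with mean $1-\tau$. The quantity $U_k=\E[H_k-H_k^2]$ lies in $[0,\tau]$ and measures how much is still undecided. If $\ell_k$ indicates a mistake of the $k$th candidate, then
\begin{equation}
\ell_k\le H_k\ell_k+(1-H_k).\label{eq:split}
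\end{equation}
The second term has mean $\tau-U_k$, so undecided mass counts in our favor. The first term is large only if the candidate errs on an example where $\rw$ may well have a large margin. In that case, conditioning on a large margin would move the mean of $\rw$ by about $\gamma$. The next draws therefore help to decide the question, and $U_k$ drops. So as long as every candidate has error above $\tau$, the potential shrinks by a constant factor in each block.

We still have to pass from the true draws to simulated ones, which are independent of the example. We do this block by block, as in the chaining of mutual information~\citep{AAV18,ZTL22,GROS24}. The change of $H_k$ during a block has second moment at most twice the potential. The geometric decay thus makes the costs summable, and their total is of the same order as the cost of a single block. If every candidate had error above $\tau$ plus this total, the potential would eventually become negative, which is impossible.

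\section{Main Proof}\label{sec:mainproof}
Section~\ref{sec:setup} states our results in their general form and reduces them to a mistake bound with fixed parameters. Section~\ref{sec:disc} derives that bound from an inequality about a single round.

\subsection{Setup}\label{sec:setup}
A \emph{margin problem} has a parameter set $\cW$, a norm $\|\cdot\|$ and a number $\kappa\ge1$, of one of two kinds:
\begin{itemize}
\item $\cW$ is a Euclidean unit ball of finite dimension, the norm is $\|\cdot\|_2$, and $\kappa=1$;
\item $\cW$ is the probability simplex in $\R^N$, the norm is $\|\cdot\|_1$, and $\kappa=\ln(eN)$.
\end{itemize}
An \emph{example} is a concave $1$-Lipschitz function $f:\cW\to\R$. We define $\Loss_\cD$, $\Loss_\cD^\gamma$, $M$ and $L^\gamma$ as before, with $f(w)$ in place of $y\langle w,x\rangle$. When $f$ is random, we assume that each $f(w)$ is measurable. An \emph{online learner} maps $f_1,\dots,f_{t-1}$ to a finitely supported distribution $Q_t$ on $\cW$.

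Halfspaces are the case $f(w)=y\langle w,x\rangle$. For multiclass linear classifiers $w=(w_y)_y$ with $\sum_y\|w_y\|_2^2\le1$, take $f(w)=\min_{y'\ne y}\langle w_y-w_{y'},x\rangle/\sqrt2$. For voting classifiers over base hypotheses $g_1,\dots,g_N$ with values in $[-1,1]$, take $f(w)=y\sum_iw_ig_i(x)$ on the simplex. It therefore suffices to prove the following.

\begin{theorem}\label{thm:general}
Theorems~\ref{thm:main} and~\ref{thm:online} hold for every margin problem, with $\cW$ in place of $\Ball$ and $\kappa\gamma^{-2}$ in place of $\gamma^{-2}$.
\end{theorem}

\paragraph{Fixed Parameters.}
Most of the work goes into a learner that is given the margin and a tradeoff parameter.

\begin{lemma}\label{lem:fixed}
There is a constant $c_1>0$ such that for every margin problem and all $\gamma,\eta\in(0,1]$, some online learner satisfies, on every finite sequence and for all $w\in\cW$,
\[
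M\le(1+\eta)L^\gamma(w)+\frac{c_1\kappa}{\eta\gamma^2}.
\]
\end{lemma}

Two further steps complete the proof. Both use standard tools, arranged so that no logarithm is lost.

\begin{claim}\label{clm:adapt}
Lemma~\ref{lem:fixed} implies the online part of Theorem~\ref{thm:general}.
\end{claim}

\begin{claim}\label{clm:batch}
The online part of Theorem~\ref{thm:general} implies its statistical part.
\end{claim}

We prove these claims in Sections~\ref{sec:adapt} and~\ref{sec:batch}, and turn to Lemma~\ref{lem:fixed}.

\subsection{Random Discretization}\label{sec:disc}
For distributions $p,q$ on a finite set, let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ be their Hellinger distance, so that $\sum_\xi\sqrt{p(\xi)q(\xi)}=1-h(p,q)^2/2$. The divergence $\KL$ and the mutual information $I$ are measured in nats. The following standard facts are proved in Appendix~\ref{sec:aux}.

\begin{remark}\label{rmk:hellinger}
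We have $h(p,q)^2\le\KL(p\|q)$ and $\|p-q\|_1\le2h(p,q)$. Moreover, every function $g$ with $|g|\le1$ satisfies
\[
\E_q[g]\le\E_p[g]+2\sqrt{\E_p[g^2]\KL(p\|q)}+\KL(p\|q).
\]
\end{remark}

We represent each $w\in\cW$ by a distribution $P_w$ on a finite set $\Xi$. Let $\pi$ be the uniform distribution on $\Xi$. The map $w\mapsto P_w$ will be affine, and there will be numbers $K\ge0$ and $\Lambda\ge1$ such that for all $u,v,w\in\cW$,
\begin{equation}
\KL(P_w\|\pi)\le K,\qquad\|u-v\|\le\Lambda\,h(P_u,P_v),\qquad K\Lambda^2\le8\kappa.\label{eq:embed}
\end{equation}
For the simplex, take $\Xi=\{1,\dots,N\}$, $P_w=w$, $K=\ln N$ and $\Lambda=2$. For the ball in $\R^d$, take $\Xi=\{1,\dots,d\}\times\{-1,1\}$ and $P_w(i,s)=(1+sw_i)/(2d)$. Using $\ln(1+x)\le x$, we get
\[
\KL(P_w\|\pi)\le\sum_{i,s}\frac{(1+sw_i)sw_i}{2d}=\frac{\|w\|_2^2}{d}.
\]
Using $(\sqrt a-\sqrt{a'})^2\ge(a-a')^2/8$ for $a,a'\in[0,2]$, we get $h(P_u,P_v)^2\ge\|u-v\|_2^2/(8d)$. Thus~\eqref{eq:embed} holds with $K=1/d$ and $\Lambda=\sqrt{8d}$.

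\paragraph{A Finite Game.}
Let $W$ be a finite nonempty set of distributions on $\Xi$, and let $0<\rho\le1$. For $v\in\conv(W)$ and $A\subseteq W$, define
\[
\ell(v,A)=\begin{cases}1&\text{if }h(v,u)\ge\rho\text{ for all }u\in\conv(A),\\0&\text{otherwise.}\end{cases}
\]
In particular $\ell(v,\emptyset)=1$ and $\ell(v,W)=0$. In round $t$ of the game, a player who has seen $A_1,\dots,A_{t-1}$ chooses a finitely supported distribution $Q_t$ on $\conv(W)$. Then a set $A_t\subseteq W$ is revealed.

\begin{lemma}\label{lem:game}
There is a constant $c_2>0$ such that the following holds. If $\KL(w\|\pi)\le K$ for all $w\in W$, then for every $\eta\in(0,1]$, the player has a strategy such that on every finite sequence $A_1,\dots,A_T$,
\begin{equation}
\sum_{t=1}^T\E_{v\sim Q_t}[\ell(v,A_t)]-(1+\eta)\min_{w\in W}|\{t:w\notin A_t\}|\le\frac{c_2K}{\eta\rho^2}.\label{eq:game}
\end{equation}
\end{lemma}

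\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Let $\cN\subseteq\cW$ be a finite $(\gamma/2)$-net of $\cW$. Apply Lemma~\ref{lem:game} with $W=\{P_w:w\in\cN\}$ and $\rho=\gamma/(2\Lambda)$. The map $w\mapsto P_w$ is affine, and it is injective by~\eqref{eq:embed}. So each point of $\conv(W)$ equals $P_v$ for a unique $v\in\conv(\cN)$, and our learner uses $v$ whenever the player uses $P_v$. On receiving an example $f$, the learner reveals to the player the set
\[
A_f=\{P_w:w\in\cN,\ f(w)\ge\gamma/2\}.
\]

Suppose that $f(v)\le0$. By concavity, each point of $\conv(A_f)$ is of the form $P_u$ with $f(u)\ge\gamma/2$. Such a $u$ has $\|u-v\|\ge\gamma/2$, and therefore $h(P_u,P_v)\ge\rho$. Hence $\ell(P_v,A_f)=1$, which shows that $M$ is at most the sum in~\eqref{eq:game}.

Next let $w\in\cW$, and choose $w'\in\cN$ within distance $\gamma/2$ of $w$. If $f(w)\ge\gamma$, then $P_{w'}\in A_f$. So the minimum in~\eqref{eq:game} is at most $L^\gamma(w)$. Finally, $K/\rho^2=4K\Lambda^2/\gamma^2\le32\kappa/\gamma^2$.
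\end{proof}

\paragraph{One Round.}
Lemma~\ref{lem:game} rests on the next inequality, which we prove in Section~\ref{sec:round}. We write $\rxi_{\le k}$ for $(\rxi_1,\dots,\rxi_k)$.

\begin{lemma}\label{lem:round}
There is a constant $c_3>0$ such that the following holds. Let $\rw\in W$ and $\rA\subseteq W$ have any joint distribution. Given $(\rw,\rA)$, let $\rxi_1,\rxi_2,\dots$ be independent draws from $\rw$. Put
\[
\tau=\Pr[\rw\notin\rA],\qquad b=\lceil\rho^{-2}\rceil,\qquad J=\sum_{j=1}^\infty j^{-3}I(\rxi_{\le jb};\rA).
\]
Then
\[
\min_{v\in\conv(W)}\E[\ell(v,\rA)]\le\tau+c_3\sqrt{(\tau+J)J}.
\]
\end{lemma}

The minimum exists and $J$ is finite because $\rA$ takes finitely many values.

\begin{proof}[Proof of Lemma~\ref{lem:game}]
There are finitely many distinct functions $\ell(v,\cdot)$. Let $V\subseteq\conv(W)$ contain one $v$ for each of them, and restrict the player to distributions on $V$.

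First fix $T$. The strategies of the player form a finite product of simplices, the left side of~\eqref{eq:game} is affine in the strategy, and there are finitely many sequences. By the minimax theorem, it suffices to show that for every random sequence $\rA_1,\dots,\rA_T$, some strategy satisfies~\eqref{eq:game} in expectation.

Let $\rw$ attain the minimum in~\eqref{eq:game} for this sequence, with ties broken by a fixed order. Given the sequence, draw $\rxi_1,\rxi_2,\dots$ independently from $\rw$. Conditioned on any history $\rA_{<t}$ of positive probability, the variables $\rw$, $\rA_t$ and $\rxi_1,\rxi_2,\dots$ are as in Lemma~\ref{lem:round}. Let $\tau_t$ and $J_t$ be the corresponding values of $\tau$ and $J$, and let the player choose a minimizer $v_t\in V$. All three are functions of the history. By the AM--GM inequality,
\[
\E[\ell(v_t,\rA_t)\mid\rA_{<t}]\le\tau_t+\eta(\tau_t+J_t)+\frac{c_3^2J_t}{4\eta}\le(1+\eta)\tau_t+\frac{(1+c_3^2)J_t}{\eta}.
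\]
We sum over $t$ and take expectations. By definition, $\sum_t\E[\tau_t]=\E|\{t:\rw\notin\rA_t\}|$. The chain rule and data processing give, for every $k$,
\[
\sum_{t=1}^TI(\rxi_{\le k};\rA_t\mid\rA_{<t})=I(\rxi_{\le k};\rA_{\le T})\le I(\rxi_{\le k};\rw)\le\E[\KL(\rw^{\otimes k}\|\pi^{\otimes k})]\le kK.
\]
Hence $\sum_t\E[J_t]\le bK\sum_jj^{-2}\le4K/\rho^2$. This proves~\eqref{eq:game} for the fixed $T$, with $c_2=4(1+c_3^2)$.

A strategy that works for length $T$ also works for shorter sequences, since appending the set $W$ does not change the left side of~\eqref{eq:game}. The maps from all finite histories to distributions on $V$ form a compact space in the product topology. Those that work for length $T$ form a nonempty closed subset, and these subsets decrease with $T$. Any strategy in their intersection works for all $T$.
\end{proof}

\section{Bounding the Loss in One Round}\label{sec:round}
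Here we prove Lemma~\ref{lem:round}. Write
\[
\Delta=\min_{v\in\conv(W)}\E[\ell(v,\rA)]-\tau,\qquad I_k=I(\rxi_{\le k};\rA).
\]
The sequence $I_k$ is nondecreasing. The only property of $J$ that we use is that $I_{jb}\le j^3J$ for all $j\ge1$. We may thus assume $J>0$, since the case $J=0$ follows by taking a limit. For $k\ge0$, define
\[
H_k=\sqrt{\Pr[\rw\in\rA\mid\rxi_{\le k},\rA]},\qquad U_k=\E[H_k-H_k^2].
\]
We regard $H_k$ as a $[0,1]$-valued function of $(\rxi_{\le k},\rA)$, and set it to $0$ at arguments of probability zero. The sequence $H_k^2$ is a martingale with mean $1-\tau$. Consequently,
\begin{equation}
\E[1-H_k]=\tau-U_k\qquad\text{and}\qquad0\le U_k\le\tau.\label{eq:U}
\end{equation}

We need the conditional distribution of $\rxi_{k+1}$ under three different conditionings:
\[
v_k=\E[\rw\mid\rxi_{\le k}],\qquad
p_k=\E[\rw\mid\rxi_{\le k},\rA],\qquad
q_k=\E[\rw\mid\rxi_{\le k},\rA,\ \rw\in\rA].
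\]
When $H_k>0$, we have $q_k\in\conv(\rA)$. When $H_k=0$, we put $q_k=p_k$. The candidates are the points $v_k\in\conv(W)$, which are functions of the draws alone. We abbreviate $\ell_k=\ell(v_k,\rA)$.

\subsection{The Potential}
The first claim charges the losses of the candidates to the potential and to the information.

\begin{claim}\label{clm:drop}
The sequence $U_k$ is nonincreasing, and for every $k\ge0$,
\[
\rho^2\,\E[H_k\ell_k]\le4(U_k-U_{k+1})+2(I_{k+1}-I_k).
\]
\end{claim}
\begin{proof}
By Bayes' rule, $H_{k+1}^2=H_k^2\,q_k(\rxi_{k+1})/p_k(\rxi_{k+1})$ almost surely. Given $(\rxi_{\le k},\rA)$, the draw $\rxi_{k+1}$ has distribution $p_k$. Therefore
\[
\E[H_{k+1}\mid\rxi_{\le k},\rA]=H_k\sum_{\xi\in\Xi}\sqrt{p_k(\xi)q_k(\xi)}=H_k\left(1-\tfrac12h(p_k,q_k)^2\right).
\]
By~\eqref{eq:U}, this gives
\begin{equation}
U_k-U_{k+1}=\tfrac12\E[H_k\,h(p_k,q_k)^2]\ge0.\label{eq:dropU}
\end{equation}
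The chain rule and Remark~\ref{rmk:hellinger} give
\begin{equation}
I_{k+1}-I_k=I(\rxi_{k+1};\rA\mid\rxi_{\le k})=\E[\KL(p_k\|v_k)]\ge\E[h(p_k,v_k)^2].\label{eq:gainI}
\end{equation}
If $H_k\ell_k>0$, then $q_k\in\conv(\rA)$ and $\ell(v_k,\rA)=1$, so $\rho\le h(v_k,q_k)\le h(p_k,q_k)+h(p_k,v_k)$. Since $H_k\le1$, we have in all cases
\[
\rho^2H_k\ell_k\le2H_k\,h(p_k,q_k)^2+2h(p_k,v_k)^2.
\]
Take expectations and insert~\eqref{eq:dropU} and~\eqref{eq:gainI}.
\end{proof}

The second claim says that the potential controls all later movement of $H_k$.

\begin{claim}\label{clm:move}
For all $k'\ge k\ge0$, we have $\E[(H_k-H_{k'})^2]\le2U_k$.
\end{claim}
\begin{proof}
The martingale property gives $\E[H_{k'}^2]=\E[H_k^2]$ and $\E[H_kH_{k'}]\ge\E[H_kH_{k'}^2]=\E[H_k^3]$. Hence
\[
\E[(H_k-H_{k'})^2]\le2\E[H_k^2-H_k^3]\le2\E[H_k-H_k^2].\qedhere
\]
\end{proof}

\subsection{Decoupling Block by Block}
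Let $\tE$ denote expectation when the sequence $\rxi_1,\rxi_2,\dots$ and the set $\rA$ keep their marginal distributions but are independent of each other. We evaluate the same functions $H_k$ and $\ell_k$ under $\tE$. The divergence of the true distribution of $(\rxi_{\le k},\rA)$ from the independent one is $I_k$. So by Remark~\ref{rmk:hellinger}, every function $g$ of $(\rxi_{\le k},\rA)$ with $|g|\le1$ satisfies
\begin{equation}
\tE[g]\le\E[g]+2\sqrt{\E[g^2]\,I_k}+I_k.\label{eq:decouple}
\end{equation}
Let $u_j=U_{jb}$ be the potential after $j$ blocks.

\begin{claim}\label{clm:rec}
For every $j\ge1$,
\[
\Delta+9u_j\le8u_{j-1}+7j^4J+3\sum_{i=1}^j\sqrt{i^3J\,u_{i-1}}.
\]
\end{claim}
\begin{proof}
Sum Claim~\ref{clm:drop} over the $b$ indices $(j-1)b\le k<jb$. Since $b\rho^2\ge1$, one of them satisfies
\begin{equation}
\E[H_k\ell_k]\le4(u_{j-1}-u_j)+2I_{jb}.\label{eq:goodk}
\end{equation}
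Fix this $k$. Under $\tE$, the point $v_k\in\conv(W)$ is independent of $\rA$, so its expected loss is at least the minimum $\tau+\Delta$. Since $\ell_k\le H_k\ell_k+(1-H_k)$ pointwise, we obtain
\begin{equation}
\tau+\Delta\le\tE[H_k\ell_k]+\tE[1-H_k].\label{eq:twoterms}
\end{equation}

For the first term, apply~\eqref{eq:decouple} to $g=H_k\ell_k$. As $g^2\le g$, the AM--GM inequality and~\eqref{eq:goodk} yield
\begin{equation}
\tE[H_k\ell_k]\le2\E[H_k\ell_k]+2I_k\le8(u_{j-1}-u_j)+6j^3J.\label{eq:first}
\end{equation}

For the second term, write
\[
1-H_k=(1-H_0)+\sum_{i=1}^jg_i,\qquad g_i=H_{(i-1)b}-H_{\min\{ib,k\}}.
\]
The function $H_0$ depends only on $\rA$, so $\tE[H_0]=\E[H_0]$. Each $g_i$ is a function of $(\rxi_{\le ib},\rA)$ with $|g_i|\le1$, and $\E[g_i^2]\le2u_{i-1}$ by Claim~\ref{clm:move}. We apply~\eqref{eq:decouple} to each $g_i$ separately. Since $\E[1-H_k]=\tau-U_k\le\tau-u_j$, this gives
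\begin{equation}
\tE[1-H_k]\le\tau-u_j+\sum_{i=1}^j\left(2\sqrt{2u_{i-1}\cdot i^3J}+i^3J\right).\label{eq:second}
\end{equation}
Insert~\eqref{eq:first} and~\eqref{eq:second} in~\eqref{eq:twoterms}, and use $2\sqrt2\le3$ and $6j^3+\sum_{i\le j}i^3\le7j^4$.
\end{proof}

\subsection{Solving the Recursion}
Put $r=8/9$, $\bar\tau=\tau+J$ and $\eps=\sqrt{\bar\tau J}>0$. Define the finite universal constant
\[
c_0=7\sup_{j\ge1}j^4r^{j-1}+3\sum_{i=1}^\infty\sqrt{i^3r^{i-1}}.
\]
Suppose, for a contradiction, that $\Delta\ge(c_0+9)\eps$. We show by induction that for all $j\ge0$,
\begin{equation}
u_j\le\bar\tau r^j\qquad\text{and}\qquad\eps\le\bar\tau r^j.\label{eq:induct}
\end{equation}
For $j=0$, this follows from $u_0\le\tau$ and $J\le\bar\tau$. Let $j\ge1$, and assume~\eqref{eq:induct} for all smaller indices. Then $J=\eps^2/\bar\tau\le\eps r^{j-1}$, and $Ju_{i-1}\le\eps^2r^{i-1}$ for $i\le j$. The last two terms in Claim~\ref{clm:rec} therefore add up to at most $c_0\eps$, and we get
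\[
9u_j\le8\bar\tau r^{j-1}+c_0\eps-\Delta\le9\bar\tau r^j-9\eps.
\]
Thus $u_j+\eps\le\bar\tau r^j$. Both summands are nonnegative, so~\eqref{eq:induct} holds for $j$.

The second inequality in~\eqref{eq:induct} fails for large $j$, because $\eps>0$ and $r<1$. Hence $\Delta<(c_0+9)\eps$, which is Lemma~\ref{lem:round} with $c_3=c_0+9$.\qed

\section{Unknown Margin and Margin Loss}\label{sec:adapt}
Here we prove Claim~\ref{clm:adapt}. We combine the learners of Lemma~\ref{lem:fixed} by the multiplicative update with several learning rates of \citet{GSE14}, and restart according to the learner's own loss.

\paragraph{The Learner.}
The rounds are divided into epochs $i=0,1,2,\dots$. Epoch $i$ ends as soon as the learner's mistake probabilities within the epoch sum to at least $\kappa4^i$. At the start of epoch $i$, for each $j\in\{0,\dots,i\}$, we start a fresh copy of the learner of Lemma~\ref{lem:fixed} with margin $2^{-j}$ and parameter $\eta_j=2^{j-i-1}\le1/2$. We give it the weight $\omega_j=2^{-j-1}$.

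In round $t$, we mix the distributions of the copies with probabilities proportional to $\eta_j\omega_j$. Let $a_{t,j}$ be the mistake probability of copy $j$ on the example, and let $a_t$ be that of the mixture. We then multiply each $\omega_j$ by $1+\eta_j(a_t-a_{t,j})\ge1/2$.

\paragraph{One Epoch.}
Fix $w$ and $\gamma$. Choose $j\ge0$ with $\gamma/2<2^{-j}\le\gamma$, and put $B=\kappa4^j\le4\kappa\gamma^{-2}$. Let $M_i$ and $L_i$ be the contributions of epoch $i$ to $M$ and $L^\gamma(w)$. The stopping rule gives $M_i\le\kappa4^i+1\le2\kappa4^i$. We claim that
\begin{equation}
M_i-L_i\le(2c_1+5)\,\kappa2^{i+j}.\label{eq:epoch}
\end{equation}
For $i<j$, this follows from $M_i\le2\kappa4^i$. So let $i\ge j$, and let $M_i'$ be the sum of $a_{t,j}$ over the epoch.

The choice of the mixture keeps the sum of the weights constant. In particular, $\omega_j\le1$ at the end of the epoch. We take logarithms and use $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. Since $(a_t-a_{t,j})^2\le a_t+a_{t,j}$ and $(j+1)\ln2\le B$, we get
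\[
\eta_j(M_i-M_i')\le B+\eta_j^2(M_i+M_i').
\]
It follows that $M_i-M_i'\le B/\eta_j+2\eta_jM_i$, this being trivial when $M_i'>M_i$. Lemma~\ref{lem:fixed} gives $M_i'\le(1+\eta_j)L_i+c_1B/\eta_j$. To prove~\eqref{eq:epoch} we may assume $L_i\le M_i$, and then
\[
M_i-L_i\le3\eta_jM_i+(c_1+1)B/\eta_j\le3\kappa2^{i+j}+2(c_1+1)\kappa2^{i+j}.
\]

\paragraph{Summing Over Epochs.}
Let $i^*$ be the last epoch. Either $i^*=0$ or epoch $i^*-1$ was completed, so $\kappa4^{i^*}\le\kappa+4M\le B+4M$. Summing~\eqref{eq:epoch} gives
\[
M-L^\gamma(w)\le(4c_1+10)\sqrt{B\cdot\kappa4^{i^*}}\le a\left(\sqrt{BM}+B\right),\qquad a:=8c_1+20.
\]
This quadratic inequality implies $\sqrt M\le a\sqrt B+\sqrt{L^\gamma(w)+aB}$. Substituting back, we obtain $M\le L^\gamma(w)+c(\sqrt{BL^\gamma(w)}+B)$, as required.\qed

\section{Selecting a Single Hypothesis}\label{sec:batch}
Here we prove Claim~\ref{clm:batch}. The usual online-to-batch conversion~\citep{Lit89,CCG04} yields a distribution over $\cW$ with small average error. A union bound over its support would be too expensive. Instead we make one draw from a Gibbs distribution, in the manner of \citet{Cat07}. We use the following form of the Chernoff bound, proved in Appendix~\ref{sec:aux}.

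\begin{remark}\label{rmk:chernoff}
Let $X_1,\dots,X_m\in[0,1]$ be adapted to a filtration. Let $X$ be their sum, and let $Y$ be the sum of their conditional means given the past. For fixed $0<\lambda\le1$, we have $\E[\exp(\lambda Y/(1+\lambda)-\lambda X)]\le1$. For $\beta>0$, each of the inequalities
\[
X\le(1+\lambda)Y+\beta/\lambda,\qquad Y\le(1+\lambda)(X+\beta/\lambda)
\]
holds with probability at least $1-e^{-\beta}$.
\end{remark}

\paragraph{The Learner.}
The theorem is trivial for $n=1$, so let $m=\lfloor n/2\rfloor\ge1$ and $\beta=\ln(5/\delta)$. Run the online learner on the first $m$ examples. This produces distributions $Q_1,\dots,Q_m$ and the number $M$. Put
\[
Q=\frac1m\sum_{t=1}^mQ_t,\qquad\eta=\sqrt{\frac{\beta}{M+\beta}}.
\]
Let $Z(v)$ be the number of mistakes of $v$ on the next $m$ examples. Output one point $\hat w$, drawn from the finite support of $Q$ with probability proportional to $Q(v)e^{-\eta Z(v)}$.

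\paragraph{Comparing the Output with the Average.}
Let $R=m\,\E_{v\sim Q}[\Loss_\cD(v)]$ and $\bar Z=\E_{v\sim Q}[Z(v)]$. Condition on the first $m$ examples, which fixes $Q$, $R$ and $\eta$. By Jensen's inequality, the normalizing constant $\sum_vQ(v)e^{-\eta Z(v)}$ is at least $e^{-\eta\bar Z}$. Together with Remark~\ref{rmk:chernoff}, this gives
\[
\E\left[\exp\left(\frac{\eta m\Loss_\cD(\hat w)}{1+\eta}-\eta\bar Z\right)\right]
\le\sum_vQ(v)\,\E\left[\exp\left(\frac{\eta m\Loss_\cD(v)}{1+\eta}-\eta Z(v)\right)\right]\le1.
\]
Each of the following three inequalities now fails with probability at most $\delta/5$:
\[
m\Loss_\cD(\hat w)\le(1+\eta)(\bar Z+\beta/\eta),\qquad
\bar Z\le(1+\eta)R+\beta/\eta,\qquad
R\le2(M+\beta).
\]
The first follows from Markov's inequality, and the second from Remark~\ref{rmk:chernoff} under the same conditioning. The third is Remark~\ref{rmk:chernoff} with $\lambda=1$, applied to the first $m$ examples. Indeed, $Q_t$ depends only on earlier examples, so $R$ is the sum of the conditional means of the terms of $M$. When all three inequalities hold,
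\begin{equation}
m\Loss_\cD(\hat w)\le R+3\eta R+4\beta/\eta\le R+10\sqrt{\beta(M+\beta)}.\label{eq:select}
\end{equation}

\paragraph{Comparing the Average with $w$.}
Fix $w$ and $\gamma$, and define the deterministic quantities
\[
\mu=m\Loss_\cD^\gamma(w),\qquad G=\kappa\gamma^{-2}+\beta,\qquad s=\sqrt{G(\mu+G)},\qquad\lambda=G/s.
\]
They satisfy $G\le s\le\mu+G$, $\lambda\le1$, $\lambda\mu\le s$ and $\beta/\lambda\le s$. By Remark~\ref{rmk:chernoff}, each of
\[
L^\gamma(w)\le\mu+2s,\qquad R\le(1+\lambda)(M+s)
\]
fails with probability at most $\delta/5$, where $L^\gamma(w)$ refers to the first $m$ examples.

Assume that all five inequalities hold. Then $L^\gamma(w)\le3(\mu+G)$, so the online bound gives $M\le\mu+O(s)$. In turn, $R\le\mu+O(s)$ and $\sqrt{\beta(M+\beta)}=O(s)$. By~\eqref{eq:select}, with probability at least $1-\delta$,
\[
\Loss_\cD(\hat w)\le\Loss_\cD^\gamma(w)+O(s/m).
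\]
Since $m\ge n/3$, this is the bound of the theorem for the fixed pair $(w,\gamma)$.

The right side of that bound is deterministic, and $\hat w$ does not depend on $(w,\gamma)$. Take a sequence of pairs along which the right side decreases to its infimum. The corresponding events are nested, and each has probability at least $1-\delta$. On their intersection, the bound holds for all pairs. This proves Claim~\ref{clm:batch}, and with it Theorems~\ref{thm:main}, \ref{thm:online} and~\ref{thm:general}.\qed

\appendix
\section{Auxiliary Results}\label{sec:aux}
The arguments in this appendix are standard and are included for completeness.

\begin{proof}[Proof of Remark~\ref{rmk:hellinger}]
Since $-\ln x\ge1-x$,
\[
\KL(p\|q)=-2\E_p\left[\ln\sqrt{q/p}\right]\ge2-2\sum_\xi\sqrt{p(\xi)q(\xi)}=h(p,q)^2.
\]
By Cauchy--Schwarz, $\|p-q\|_1\le h(p,q)\|\sqrt p+\sqrt q\|_2\le2h(p,q)$. For the last statement, multiply the identity
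\[
q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2
\]
by $g$ and sum. Cauchy--Schwarz and $|g|\le1$ give $\E_q[g]-\E_p[g]\le2\sqrt{\E_p[g^2]}\,h(p,q)+h(p,q)^2$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:chernoff}]
For $x\in[0,1]$ and $0<\lambda\le1$, convexity gives
\[
e^{\lambda x}\le1+(e^\lambda-1)x\le1+\lambda(1+\lambda)x,\qquad
e^{-\lambda x}\le1-(1-e^{-\lambda})x\le1-\frac{\lambda x}{1+\lambda}.
\]
Take conditional expectations one term at a time and use $1+y\le e^y$. This shows that both $\exp(\lambda X-\lambda(1+\lambda)Y)$ and $\exp(\lambda Y/(1+\lambda)-\lambda X)$ have expectation at most $1$. The two tail bounds follow from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m$ be an integer with $2\le m+1\le\gamma^{-2}$, and let $0<s\le n/16$. Both are chosen below. Put $\eps=2\sqrt{\tau s/n}+s/n$. Then $(\sqrt{\tau+\eps}-\sqrt\tau)^2=s/n$ and $2\tau+\eps\le1$.

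Fix orthonormal vectors $e_0,\dots,e_m$. For $\sigma\in\{-1,1\}^m$, let $\cD_\sigma$ give mass $(\tau+\eps)/m$ to $(e_i,\sigma_i)$ and mass $\tau/m$ to $(e_i,-\sigma_i)$ for each $i\ge1$. The remaining mass goes to $(e_0,1)$. A classifier that disagrees with $\sigma$ on a fraction $F$ of $e_1,\dots,e_m$ has error at least $\tau+\eps F$. The unit vector $(e_0+\sum_i\sigma_ie_i)/\sqrt{m+1}$ has margin loss $\tau$, so $\tau$ is the best margin loss.

Let $\sigma,\sigma'$ differ in one coordinate, and let $P=\cD_\sigma^n$ and $P'=\cD_{\sigma'}^n$. Then
\[
\sum\sqrt{PP'}=\left(1-\frac{s}{nm}\right)^n\ge e^{-2s/m}.
\]
The two error probabilities of any test between $P$ and $P'$ sum to at least $\sum\min\{P,P'\}$. By Cauchy--Schwarz, this is at least $\frac12(\sum\sqrt{PP'})^2$. So for uniformly random $\sigma$, the output of the learner has $\E[F]\ge e^{-4s/m}/4$.

We use two choices of the parameters. If $m=1$ and $s=\frac14\ln(1/(4\delta))\ge\frac18\ln(1/\delta)$, then $\Pr[F=1]\ge\delta$. If $m=\lfloor\gamma^{-2}\rfloor-1$ and $s=m/8\ge\gamma^{-2}/16$, then $\E[F]\ge3/20$, and hence $\Pr[F\ge1/10]\ge1/20\ge\delta$. Both choices have $s\le\Gamma/4\le n/16$, and one of them has $s\ge\Gamma/24$. For that choice and some $\sigma$, the error is at least $\tau+\eps/10$ with probability at least $\delta$.
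\end{proof}

\end{document}
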